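# How Much Experimental Data Does a Decision Need? A Characterization up to Logarithmic Factors Under Rank-Preserving and Other Convex Restrictions on Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confounded model that ranks individuals correctly is enough to choose the best 10% to treat. It is generally not enough when there are several treatments, unequal costs, or overlapping constraints. This paper determines how much experimental data must then be added. We allow any finite set of feasible decisions whose bounded payoffs are affine in the unknown quantities. We also allow any convex restriction supplied by the confounded data, such as a correct ranking or a known direction of bias. Records are independent, take finitely many values, come from a fixed design, and have bounded likelihood ratios. In every such problem, minimax regret is characterized by a quantity defined from a single record: the largest value of perfect information among beliefs that satisfy a strong data-processing inequality. The upper and lower bounds match up to logarithmic factors in sample size and regret. Those factors do not depend on the number of segments, treatments, constraints, or policies. For binary outcomes with probabilities bounded away from zero and one, the quantity becomes a formula in one-sided bias, decision margin, and noise. We use these results to compare data sources, to give conditions under which deciding is no easier than estimating, and to measure what a correct ranking is worth.

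**Keywords:** causal decision making • confounding bias • experimental data • minimax regret • treatment assignment • strong data processing

## 1. Introduction

Firms that automate interventions usually have a large confounded log and the option to pay for an experiment. Fernández-Loría and Provost (2025) show that the log can be worth more than its bias suggests. For a single threshold decision, they derive a comparison between observational and experimental models in terms of bias, variance, and the margin between the effect and the threshold. They also give conditions under which confounding leaves the ordering of effects intact.

Their Section 7.2 leaves two questions open. One is how bias and variance affect causal decisions in general. The other is what happens under constraints for which treating the largest effects first is not optimal. Both lead to the same practical problem: given what the confounded data reveal and the decision to be made, how large an experiment is needed?

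Two familiar approaches do not settle this problem. The size of the policy class can greatly overstate the requirement. There are exponentially many ways to select 10% of a population, yet a correct ranking identifies the best one without any experiment. The hardest comparison between two scenarios can greatly understate the requirement, because regret may accumulate over many small uncertainties.

We show that one quantity gives the answer, up to logarithmic factors. Call a belief about the effects *quiet* if revising it changes the predicted distribution of a record by very little, relative to the size of the revision. The relevant quantity is the most that a decision maker with a quiet belief would pay to learn the truth.

The paper makes four contributions.

1. **A general characterization (Theorem 1).** This quantity bounds minimax regret from above and below, up to logarithmic factors in sample size and regret. The result covers every finite decision problem with bounded affine payoffs, a convex set of scenarios, and independent, identically distributed, finite-valued records with bounded likelihood ratios. The constants are explicit and free of dimension.

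2. **A bias–variance formula for general decisions (Theorem 2).** For binary outcomes with probabilities bounded away from zero and one, the characterization can be written with bias, margin, and noise. Bias counts in only one direction.

3. **Two comparison principles (Corollaries 1 and 2).** In these settings, and up to logarithmic factors, a data source that is better at separating every pair of scenarios is better for every decision. Also, if the scenarios are symmetric around a point at which all policies tie, deciding is as hard as estimating all differences between policy values.

4. **The worth of a correct ranking (Proposition 1).** With binary outcomes and a fixed number of treatments, correct rankings reduce the experiment needed for regret $\varepsilon$ to about $\varepsilon^{-3}$ records, whatever the constraints and the number of segments. Choosing between two treatments can already require that many.

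Section 2 describes the setting and earlier work. Sections 3 and 4 present the two theorems, and Section 5 applies them to rankings. Section 6 discusses implications and limits. The paper is theoretical, and all proofs are in the appendices.

## 2. Causal Decision Making with Confounded Evidence

### 2.1. What Confounded Data Tell Us

Our leading example has segments $x=1,\dots,k$ with known population shares and arms $t=0,\dots,K$, where arm 0 is the control. Outcomes are binary. A *scenario* is the table

$$\theta(x,t)=\mathbb E[Y^t\mid X=x],$$

and $h_t(x)=\theta(x,t)-\theta(x,0)$ is the conditional average treatment effect. An experimental record consists of a segment, a randomized arm, and an outcome.

A large log provides confounded effect estimates $s_t(x)$. Together with an assumption about the confounding, these restrict $\theta$ to a set $\Theta$. Examples include:

- **Rank preservation:** $h_t(x)\ge h_t(x')$ whenever $s_t(x)>s_t(x')$.
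- **Known direction of bias:** $h_t(x)\le s_t(x)$.
- **Limited bias:** $s-h$ is bounded in some norm, or is Lipschitz with a given constant.

Each restriction is convex, and so is any combination of them.

Sampling error in the log can also be included. Let each record come from the log or the experiment with fixed probabilities, and add the confounded outcome means to $\theta$. Restrictions on the direction or size of the bias remain convex.¹

### 2.2. Decisions and Regret

In general, let $\Theta$ be a nonempty subset of a finite-dimensional space. We observe $n$ independent records with distribution $P_\theta$ on a finite set. We then choose an action $a$ from a finite set $\mathcal A$ and receive $v_a(\theta)$.

In the example, an action is an entire assignment of arms to segments, and its payoff is the average effect net of known costs. Budgets, quotas, and other constraints simply determine $\mathcal A$.

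Write $V(\theta)=\max_a v_a(\theta)$ and $r(\theta,a)=V(\theta)-v_a(\theta)$. Minimax regret is

$$R_n=\inf_{\hat a}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\, r(\theta,\hat a),\tag{1}$$

where $\hat a$ ranges over randomized rules based on the $n$ records.

**Assumption 1 (Convex knowledge).** The set $\Theta$ is convex, and $P_\theta$ is affine in $\theta$.

**Assumption 2 (Expected payoffs).** Each $v_a$ is affine in $\theta$, and $r(\theta,a)\le1$.

**Assumption 3 (Bounded likelihood ratios).** For some $B\ge1$, we have $P_\theta(o)\le e^BP_{\theta'}(o)$ for all records $o$ and all $\theta,\theta'\in\Theta$.

If outcome probabilities lie in $[\eta,1-\eta]$, Assumption 3 holds with $B=\max\{1,\log(1/\eta)\}$.² We do not assume that $\theta$ is identified or that estimates are normally distributed. There may be far more segments than records.

### 2.3. Closely Related Work

Fernández-Loría and Provost (2022, 2025) develop the distinction between deciding and estimating that motivates this paper. Fernández-Loría et al. (2026) study when experiments improve on baseline predictions for prioritization. Casacuberta and Hardt (2026) show that a near-optimal budgeted allocation can need fewer samples than effect estimation. These studies concern particular decisions.

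Manski (2004) established minimax regret as a criterion for treatment rules. Kitagawa and Tetenov (2018) obtain optimal rates in terms of the Vapnik–Chervonenkis dimension of the policy class. Their worst case does not account for a general restriction $\Theta$. Stoye (2012), Yata (2021), and Montiel Olea et al. (2023) allow biased evidence and find exact minimax rules for a binary choice in Gaussian models with symmetry. We give up exact constants to cover arbitrary action sets and asymmetric knowledge.

For convex models, two-scenario comparisons characterize the estimation of one linear functional (Donoho and Liu 1991, Polyanskiy and Wu 2019). Near-optimality results for vectors are available for structured sets and norms (Juditsky and Nemirovski 2020) and for Euclidean loss in Gaussian models (Neykov 2023).

The most general earlier results use the decision-estimation coefficient (Foster et al. 2021, 2022; Chen et al. 2024). They allow adaptive experiments, which we do not. Even for convex models, however, their upper and lower sample-size bounds are separated by a complexity term, such as $\log|\mathcal A|$ or the logarithm of a fractional covering number. In treatment assignment, $\log|\mathcal A|$ can be proportional to the number of segments. To our knowledge, Theorem 1 is the first characterization for general convex decision problems with a fixed design that has no such term.

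Several of our tools are classical:

- Quietness is a strong data-processing inequality (Ahlswede and Gács 1976).
- The proof's potential function is the information bottleneck objective (Tishby et al. 1999). Its link with that inequality is in Anantharam et al. (2013).
- The control of overfitting by mutual information follows Xu and Raginsky (2017) and Bu et al. (2020).
- Splitting a distribution into well-behaved pieces is in the spirit of Eldan (2020).

What we add is a way to imitate the best such split using only data, and a matching lower bound from repeated posterior averaging.

## 3. The Data That a Decision Requires

### 3.1. Quiet Beliefs

A *belief* $\mu$ is a finitely supported probability distribution on $\Theta$. Its mean $\theta_\mu$ belongs to $\Theta$. It predicts that one record will follow $P_\mu:=P_{\theta_\mu}$. Its *value of perfect information* is

$$G(\mu)=\mathbb E_\mu V(\theta)-V(\theta_\mu)=\min_a\mathbb E_\mu\, r(\theta,a).\tag{2}$$

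Let $D$ denote Kullback–Leibler divergence. For $\lambda>0$, call $\mu$ *$\lambda$-quiet* if

$$\lambda\,D(P_\nu\|P_\mu)\le D(\nu\|\mu)\quad\text{for every belief }\nu\text{ on the support of }\mu.\tag{3}$$

Define

$$\Phi(\lambda)=\sup\{G(\mu):\mu\text{ is }\lambda\text{-quiet}\}.\tag{4}$$

This function is nonincreasing. Its definition involves only the distribution of one record and makes no reference to samples or decision rules.

### 3.2. Main Result

For $n\ge1$ and $0<\varepsilon<1$, put

$$\lambda_n=\frac{n}{100B\lceil\log_2(n+1)\rceil^2},\qquad L(n,\varepsilon)=1+\left\lceil\log_2\frac{nB}{\varepsilon^2}\right\rceil.$$

**Theorem 1.** *Under Assumptions 1–3, for every $n\ge1$ and $0<\varepsilon<1$:*

*(a) $R_n\le3\,\Phi(\lambda_n)$.*

*(b) If $R_n\le\varepsilon$, then $\Phi(2n)\le\varepsilon L(n,\varepsilon)$.*

Up to logarithmic factors in both coordinates, the curve $\Phi$ is therefore the best achievable worst-case learning curve. The experiment needed for regret $\varepsilon$ can be read from the point where $\Phi$ falls to $\varepsilon$.

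Each direction has an obstacle. For part (b), a sample may reveal a great deal under a quiet belief, because patterns across records can carry information that single records do not. We therefore replace the scenario by its posterior mean and repeat the experiment. Convexity keeps the new belief inside the model. Each repetition halves the information in one record and removes at most $R_n$ of the value of information. After logarithmically many repetitions, almost no value is left.

For part (a), the posterior after an experiment need not be quiet. Someone who knew $\theta$ could send a message that makes it quiet. We show that a randomized summary of a batch of records imitates that message well enough to halve a measure of the distance from quietness. After logarithmically many batches, acting on the summaries has regret at most $3\Phi(\lambda_n)$.

### 3.3. Trade-off Between Data Sources

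The comparison in Fernández-Loría and Provost (2025, Theorem 1) asks which source better separates an effect from a threshold. A pairwise comparison, imposed on all pairs of scenarios, turns out to suffice for every decision.

**Corollary 1.** *Let two sources $P^{(1)}$ and $P^{(2)}$ satisfy Assumptions 1 and 3 with the same $\Theta$ and $B$. Suppose that, for some $\kappa>0$,*

$$D(P^{(1)}_\theta\|P^{(1)}_{\theta'})\le\kappa\,D(P^{(2)}_\theta\|P^{(2)}_{\theta'})\quad\text{for all }\theta,\theta'\in\Theta.$$

*For every decision problem satisfying Assumption 2, if $R^{(1)}_n\le\varepsilon$ and $\lambda_N\ge2\kappa n$, then $R^{(2)}_N\le3\varepsilon L(n,\varepsilon)$.*

Thus, up to logarithmic factors, $\kappa$ records from the second source replace one from the first. Neither source needs to be simulable from the other.

## 4. Bias, Margin, and Variance in General Decisions

### 4.1. A Formula for Regret

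In the *binary-outcome model*, a record falls in cell $i$ with known probability $w_i>0$. Its outcome is Bernoulli with mean $\theta_i$. A cell may specify a segment, an arm, and a data source. The set $\Theta$ is a compact convex set of tables with entries in $[\eta,1-\eta]$, where $0<\eta<1/2$. We take $B=\max\{1,\log(1/\eta)\}$.

Use the inner product $\langle u,z\rangle=\sum_iw_iu_iz_i$. Let $Z$ be a standard Gaussian vector for this inner product. Define $g_a$ by $v_a(\theta)-v_a(\theta')=\langle g_a,\theta-\theta'\rangle$.

Fix a benchmark scenario $c\in\Theta$. To assess how the value of action $a$ differs from its benchmark value, choose weights $u_a$ and average $u_{a,i}(Y-c_i)$ over the records. This statistic has mean $\langle u_a,\theta-c\rangle$ and standard deviation at most $\|u_a\|/\sqrt n$. Define

$$b_a=\max_{\theta\in\Theta}\langle g_a-u_a,\theta-c\rangle,\qquad m_a=V(c)-v_a(c).$$

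The *bias* $b_a$ is the most by which the statistic can understate the action's gain on average. The *margin* $m_a$ is the amount by which the action trails at the benchmark. Let

$$\Psi(\sigma)=\sup_{c\in\Theta}\ \inf_{(u_a)}\ \mathbb E\max_{a\in\mathcal A}\big[\,b_a-m_a+\sigma\langle u_a,Z\rangle\,\big].\tag{5}$$

**Theorem 2.** *There is a universal constant $C_0$ such that, in the binary-outcome model under Assumption 2,*

$$\Psi\!\left(\frac{\sqrt\eta}{2\sqrt\lambda}\right)\le\Phi(\lambda)\le\Psi\!\left(\frac{C_0}{2\sqrt\lambda}\right)\quad\text{for all }\lambda>0.$$

*Consequently, $R_n\le3\Psi\big(C_0/(2\sqrt{\lambda_n})\big)$. Also, $R_n\le\varepsilon$ implies $\Psi\big(\sqrt{\eta/(8n)}\big)\le\varepsilon L(n,\varepsilon)$.*

Equation (5) extends three lessons from the threshold problem to general decisions.

1. **Bias has a direction.** Only bias that could conceal a competing action's gain enters the formula.
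2. **Margins absorb errors.** A poorly estimated action is harmless if it trails by enough.
3. **Noise acts jointly.** Errors enter through their expected maximum, so many similar policies can cost no more than a few dissimilar ones.

Confounded data help by shrinking $\Theta$. This removes benchmarks and reduces the bias of low-variance weights. The lower bound shows that no procedure, however nonlinear, escapes this trade-off by more than logarithmic factors.

### 4.2. When Is Deciding Easier Than Estimating?

Let $\|z\|_{\mathcal A}=\max_{a,a'}\langle g_a-g_{a'},z\rangle$. The minimax error for estimating all differences between policy values is

$$E_N=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|_{\mathcal A}.$$

Optimizing against an estimate shows that $R_N\le E_N$. The next result gives a converse.

**Corollary 2.** *In the setting of Theorem 2, suppose that $\Theta$ is symmetric about a point at which all actions have the same payoff. If $R_n\le\varepsilon$ and $\lambda_N\ge n/(2\eta)$, then $E_N\le12\,\varepsilon L(n,\varepsilon)$.*

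A substantial worst-case advantage of deciding over this kind of estimation therefore requires asymmetric knowledge or margins between the actions. Rank preservation is an example of asymmetric knowledge.

## 5. What Is a Correct Ranking Worth?

Take $k$ equally likely segments and randomize uniformly over $K+1$ arms. Let $\Theta$ contain all tables with entries in $[1/4,3/4]$ for which each $h_t$ is nondecreasing along a known ordering. The orderings may differ across treatments. An assignment $a$ earns

$$v_a(\theta)=\frac1k\sum_x\big[h_{a(x)}(x)-\tau(x,a(x))\big],$$

where the costs $\tau(x,t)\in[0,1/2]$ are known and $\tau(x,0)=0$.

**Proposition 1.** *Let $\lambda\ge1$. Below, $c_1$ and $C_1$ are positive universal constants, and $C(K)$ depends only on $K$.*

*(i) With one treatment, a common cost, and a fixed number of segments to treat, $\Phi(\lambda)=0$.*

*(ii) With one treatment, common cost $1/4$, and no constraints, $c_1\lambda^{-1/2}\le\Phi(\lambda)\le C_1\lambda^{-1/2}$. If the ranking restriction is removed, $\Phi(\lambda)\ge c_1\min\{1,\sqrt{k/\lambda}\}$.*

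*(iii) With any costs and any set of feasible assignments, $\Phi(\lambda)\le C(K)\lambda^{-1/3}$.*

*(iv) With two costless treatments that share an ordering, no constraints, and $k\ge\lceil\lambda^{1/3}\rceil$, we have $\Phi(\lambda)\ge c_1\lambda^{-1/3}$. The same bound holds with one treatment and suitable segment-specific costs.*

By Theorem 1, and up to logarithmic factors, the same correct ranking can leave a need for no records, about $\varepsilon^{-2}$ records, or about $\varepsilon^{-3}$ records. The last case arises once $k\ge\lceil1/\varepsilon\rceil$.

The cube-root rate is familiar from monotone regression, and these special cases could also be analyzed one at a time. They show why the answer must depend on the confounded evidence and the decision together.

## 6. Discussion

### 6.1. Practical Implications

A confounded model has no fixed equivalent in experimental records. A ranking that fully solves a quota problem may leave a large experimental requirement once a second offer is introduced. Data investment should therefore be assessed for the intended decision.

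Theorem 1 also applies to targeted experiments. In the leading example, its constants do not depend on how records are spread over segments and arms. Choosing that spread to minimize $\Phi$ gives a fixed design that is optimal up to the theorem's logarithmic factors.

### 6.2. Limits and Future Developments

We take $\Theta$ as correct and do not test the restriction on confounding. We make no claim for nonconvex knowledge or adaptive experiments.

The upper bound establishes that a good rule exists, but it does not provide an efficient algorithm. Computing $\Phi$ or $\Psi$ may be hard for large action sets. We also do not know which of the logarithmic factors are necessary.

## Appendix A. Proof of Theorem 1

We use standard facts about entropy $H$ and mutual information $I$ (Cover and Thomas 2006). We also use the Gibbs variational formula

$$\log\mathbb E_qe^f=\max_p\{\mathbb E_pf-D(p\|q)\},$$

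whose maximum is attained at $p\propto qe^f$.

Let $\theta\sim\mu$. A *signal* $W$ is a finite-valued random variable jointly distributed with $\theta$. Values of probability zero are discarded. Every representation of $\mu$ as a finite mixture defines a signal.

Write $\mu_W$ for the posterior and $\mu^W$ for the distribution of the posterior mean. By convexity, $\mu^W$ is a belief, and its mean is $\theta_\mu$. Throughout, $O$ is a fresh record that is independent of everything else given $\theta$.

Put $\mathcal I(\mu)=I(\theta;O)=H(P_\mu)-\mathbb E H(P_\theta)$. Assumption 3 gives $\mathcal I(\mu)\le B$. The definitions give

$$G(\mu)=\mathbb EG(\mu_W)+G(\mu^W),\tag{A.1}$$

$$\mathcal I(\mu)=\mathbb E\,\mathcal I(\mu_W)+\mathcal I(\mu^W),\qquad \mathcal I(\mu^W)=\mathbb ED(P_{\mu_W}\|P_\mu)=I(W;O).\tag{A.2}$$

### A.1. The Lower Bound

**Lemma A.1.** *Let $\mu$ be $\lambda$-quiet and let $W$ be a signal. Then $\mu^W$ is $\lambda$-quiet, and*

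$$\mathcal I(\mu^W)\le I(\theta;W)/\lambda,\qquad G(\mu^W)\le\sqrt{I(\theta;W)/2}.$$

**Proof.** Let $\theta'=\mathbb E[\theta\mid W]$, and let $\nu'$ have density $f$ with respect to $\mu^W$. Let $\nu$ have density $\mathbb E[f(\theta')\mid\theta]$ with respect to $\mu$. The two beliefs have the same mean because $\mathbb E[f(\theta')\theta]=\mathbb E[f(\theta')\theta']$. Jensen's inequality gives $D(\nu\|\mu)\le D(\nu'\|\mu^W)$. Hence (3) for $\mu$ implies (3) for $\mu^W$.

Applying (3) with $\nu=\mu_W$ and averaging proves the first inequality.

For the second, let $a_W$ be optimal at $\theta'$. By (A.1),

$$G(\mu^W)=G(\mu)-\mathbb E\,r(\theta,a_W).$$

If $\theta$ and $W$ were independent with the same marginals, the last expectation would be at least $G(\mu)$. Since $0\le r\le1$, the difference is at most the total variation distance between the joint and product laws. Pinsker's inequality completes the proof. □

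**Proof of Theorem 1(b).** Let $\mu_0$ be $2n$-quiet. Given $\mu_j$, draw $\theta\sim\mu_j$, let $W$ consist of $n$ records, and set $\mu_{j+1}=\mu_j^W$.

The records are conditionally independent, so $I(\theta;W)\le n\mathcal I(\mu_j)$. By Lemma A.1 and induction, every $\mu_j$ is $2n$-quiet, and

$$\mathcal I(\mu_j)\le B2^{-j},\qquad G(\mu_{j+1})\le\sqrt{nB2^{-(j+1)}}.$$

By (A.1), $G(\mu_j)-G(\mu_{j+1})$ is the smallest expected regret attainable with $n$ records under the prior $\mu_j$. It is therefore at most $R_n$. For $j\ge1$, summing gives

$$G(\mu_0)\le jR_n+\sqrt{nB2^{-j}}.$$

Take $j=\lceil\log_2(nB/\varepsilon^2)\rceil$ and then the supremum over $\mu_0$. □

### A.2. The Upper Bound

We prove a slightly more general statement, which is also needed for Corollary 2. Call a bounded function $\Gamma\ge0$ on beliefs a *spread* if it vanishes on point masses and satisfies

$$\Gamma(\mu)\le\mathbb E\Gamma(\mu_W)+\Gamma(\mu^W)\quad\text{for every signal }W.$$

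By (A.1), $G$ is a spread. Let $\Phi_\Gamma(\lambda)$ be the supremum of $\Gamma$ over $\lambda$-quiet beliefs.

Let $d(\theta,\theta')=\|\sqrt{P_\theta}-\sqrt{P_{\theta'}}\|_2$ be the Hellinger distance, and recall that $d^2\le D$. The next lemma is known with a better constant (Ordentlich and Polyanskiy 2022). We include a short proof.

**Lemma A.2.** *A belief whose support has $d$-diameter at most $1/(2\sqrt\lambda)$ is $\lambda$-quiet.*

**Proof.** Let $\mu$ be such a belief and let $\nu$ lie on its support. For $0\le t<1$, put $\mu_t=(1-t)\mu+t\nu$ and $f=(\nu-\mu)/\mu_t$. Take expectations under $\mu_t$, and set $s(o)=\mathbb E\sqrt{P_\theta(o)}$. Since $\mathbb Ef=0$,

$$P_\nu-P_\mu=\mathbb E\big[f(\sqrt{P_\theta}-s)(\sqrt{P_\theta}+s)\big].$$

Also, $\mathbb E(\sqrt{P_\theta}+s)^2=P_{\mu_t}+3s^2\le4P_{\mu_t}$. The Cauchy–Schwarz inequality gives

$$\sum_o\frac{(P_\nu-P_\mu)^2}{P_{\mu_t}}\le4\,\mathbb E\big[f^2\|\sqrt{P_\theta}-s\|_2^2\big]\le\frac1\lambda\sum_\theta\frac{(\nu-\mu)^2}{\mu_t}.$$

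The last step holds because $\|\sqrt{P_\theta}-s\|_2$ is at most the diameter. Multiply by $1-t$ and integrate over $[0,1)$. By Taylor's formula, the two sums become $D(P_\nu\|P_\mu)$ and $D(\nu\|\mu)$. □

**Lemma A.3.** *For every spread $\Gamma$ and belief $\nu$,*

$$\Gamma(\nu)\le\Phi_\Gamma(\lambda)\,\big(1+32\lambda\mathcal I(\nu)\big).$$

**Proof.** Fix $\alpha>\Phi_\Gamma(\lambda)$. Let $S$ be the supremum of $\Gamma-32\lambda\alpha\mathcal I$ over all beliefs, which is finite. Put $\rho=1/(4\sqrt\lambda)$.

Given $\nu$, consider the beliefs $\nu'$ on its support with $d(\theta_{\nu'},\theta_\nu)\le\rho$. They form a compact convex set, because squared Hellinger distance is convex. Thus $\nu$ is a finite mixture of extreme points of this set. Let $W$ be the corresponding signal.

An extreme point at distance less than $\rho$ must be a point mass. Otherwise, it could be perturbed in two opposite directions within the set. Let $p$ be the probability that $\nu_W$ is not a point mass. By (A.2), $\mathcal I(\nu^W)\ge p\rho^2=p/(16\lambda)$. By Lemma A.2, $\Gamma(\nu^W)\le\alpha$.

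Both $\Gamma$ and $\mathcal I$ vanish on point masses. The spread inequality and (A.2) therefore give

$$\Gamma(\nu)-32\lambda\alpha\mathcal I(\nu)\le\alpha-2\alpha p+pS\le\max\{\alpha,S-\alpha\}.$$

Taking the supremum over $\nu$ shows that $S\le\alpha$, since $\alpha>0$. Now let $\alpha\downarrow\Phi_\Gamma(\lambda)$. □

We measure the distance from quietness by

$$\Delta_\lambda(\mu)=\sup_W\{\lambda I(W;O)-I(W;\theta)\}.$$

This function lies in $[0,\lambda B]$. As a supremum of nondecreasing affine functions, it is convex and nondecreasing in $\lambda$.

**Lemma A.4.** *The supremum defining $\Delta_\lambda(\mu)$ is attained, and:*

*(i) Every signal satisfies $\lambda I(W;O)-I(W;\theta)+\mathbb E\Delta_\lambda(\mu_W)\le\Delta_\lambda(\mu)$.*

*(ii) Every posterior of an optimal signal is $\lambda$-quiet.*

*(iii) Every spread satisfies $\Gamma(\mu)\le\Phi_\Gamma(\lambda)\big(2+32\Delta_{2\lambda}(\mu)\big)$.*

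**Proof.** On the simplex of beliefs over the support of $\mu$, define the continuous function $F(\nu)=H(\nu)-\lambda H(P_\nu)$. The objective equals $\mathbb EF(\mu_W)-F(\mu)$. The convex hull of the graph of $F$ is compact, so a finite mixture attains the supremum. Following $W$ by an optimal signal for each posterior proves (i).

By (i), each posterior $\pi$ of an optimal signal has $\Delta_\lambda(\pi)=0$. Given $\nu$ on the support of $\pi$ and small $t>0$, write $\pi=t\nu+(1-t)\nu_t$. Then $\nu_t=\pi+O(t)$, so $D(\nu_t\|\pi)=O(t^2)$. Evaluating the objective at this split gives

$$0\ge t\big[\lambda D(P_\nu\|P_\pi)-D(\nu\|\pi)\big]-O(t^2).$$

Dividing by $t$ and letting $t\downarrow0$ proves (ii).

For (iii), let $U$ be optimal for $\Delta_\lambda(\mu)$. By (ii), $\mathbb E\Gamma(\mu_U)\le\Phi_\Gamma(\lambda)$. Using $U$ in the definition of $\Delta_{2\lambda}$ gives

$$\Delta_{2\lambda}(\mu)\ge\Delta_\lambda(\mu)+\lambda I(U;O)\ge\lambda\mathcal I(\mu^U).$$

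Apply Lemma A.3 to $\mu^U$ and add the two bounds. □

The optimal signal may depend directly on $\theta$. The next lemma replaces it by a signal computed from data.

**Lemma A.5.** *Let $0<\delta\le1$, and let $m\ge4B\lambda/\delta$ be an integer. For every belief $\mu$, there is a randomized function $W$ of $m$ records such that*

$$\lambda I(W;O)-I(W;\theta)\ge\Delta_{\lambda/(1+\delta)}(\mu).$$

**Proof.** Put $\lambda'=\lambda/(1+\delta)$. Let $U$ be optimal for $\Delta_{\lambda'}(\mu)$, with marginal distribution $q$. Let $P^u$ be the law of $O$ given $U=u$, and put $\ell_u=\log(P^u/P_\mu)$ on the common support of the record distributions. For a distribution $P$ on that support, write $P\ell_u=\sum_oP(o)\ell_u(o)$, and define the convex function

$$\psi(P)=\log\sum_uq(u)\exp(\lambda'P\ell_u).$$

*Step 1: Construct the signal.* Apply the Gibbs formula with the law of $U$ given $\theta$, and average. This gives

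$$\mathbb E\psi(P_\theta)\ge\lambda'I(U;O)-I(U;\theta)=\Delta_{\lambda'}(\mu).$$

Let $\hat P$ be the empirical distribution of $O^m=(O_1,\dots,O_m)$. Jensen's inequality gives $\mathbb E\psi(\hat P)\ge\mathbb E\psi(P_\theta)$.

Draw $W=u$ with probability $p(u\mid O^m)\propto q(u)\exp(\lambda'\hat P\ell_u)$. This choice attains equality in the Gibbs formula. It is symmetric in the records, so

$$\mathbb E\psi(\hat P)=\lambda'\mathbb E\ell_W(O_1)-\mathbb ED\big(p(\cdot\mid O^m)\|q\big).$$

The expected divergence is at least $I(W;O^m)$. Also, $\mathbb E\ell_W(O_1)\le I(W;O_1)$, because the difference is the expected divergence of the law of $O_1$ given $W$ from $P^W$. Hence

$$\Delta_{\lambda'}(\mu)\le\lambda'I(W;O_1)-I(W;O^m).\tag{A.3}$$

*Step 2: Replace the used record by a fresh one.* Let $Q_1$ and $Q$ be the laws of $(W,O_1)$ and $(W,O)$. Let $Q_0$ be the product of their common marginals. Data processing, followed by conditional independence and symmetry of the records, gives

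$$D(Q_1\|Q)\le I(W;O_1\mid\theta)\le\frac1mI(W;O^m\mid\theta).\tag{A.4}$$

Put $f=\log(Q/Q_0)$. The law of $O$ given $W$ is $P_{\mu_W}$, so Assumption 3 gives $|f|\le B$. Moreover, $\mathbb E_Qe^{-f}=1$ and $\mathbb E_Qf=I(W;O)$.

We use the inequality

$$y^2\le(2+\max\{y,0\})(e^{-y}-1+y).$$

For $y\le0$, it follows from the exponential series. For $y\ge0$, it reduces to $(2+y)e^{-y}-2+y\ge0$. That expression vanishes at zero and has derivative $1-(1+y)e^{-y}\ge0$. Consequently, $\mathbb E_Qf^2\le3B\,I(W;O)$.

Set $t=\delta/(3B)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\log\mathbb E_Qe^{tf}\le t(1+\delta)I(W;O).$$

The Gibbs formula gives $t\,\mathbb E_{Q_1}f\le D(Q_1\|Q)+\log\mathbb E_Qe^{tf}$. Therefore

$$I(W;O_1)=D(Q_1\|Q)+\mathbb E_{Q_1}f\le(1+\delta)I(W;O)+\frac{4B}{\delta}D(Q_1\|Q).$$

By (A.4) and the choice of $m$,

$$\lambda'I(W;O_1)\le\lambda I(W;O)+I(W;O^m\mid\theta).\tag{A.5}$$

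*Step 3: Cancel the overfitting term.* The signal depends on $\theta$ only through the records, so

$$I(W;O^m)=I(W;\theta)+I(W;O^m\mid\theta).$$

Substituting this identity and (A.5) into (A.3) proves the lemma. □

**Lemma A.6.** *For every belief $\mu$ and spread $\Gamma$, some randomized function $W$ of $n$ records satisfies $\mathbb E\Gamma(\mu_W)\le3\Phi_\Gamma(\lambda_n)$.*

**Proof.** Write $\Lambda=\lambda_n$ and $J=\lceil\log_2(n+1)\rceil$. If $\Lambda\le1$, every belief is $\Lambda$-quiet by data processing, and a constant signal suffices. Otherwise, set

$$\delta=\frac1{6J},\qquad m=\lceil72B\Lambda J\rceil,\qquad\beta_j=\Lambda(3-j/J)\quad(0\le j\le J).$$

Then $Jm\le73B\Lambda J^2\le n$ and $m\ge4B\beta_j/\delta$.

In round $j=1,\dots,J$, let $\pi$ be the posterior given the earlier signals. Apply Lemma A.5 to $\pi$ with parameter $\beta_j$ and a fresh batch of $m$ records. Call the result $W_j$. By Lemma A.4(i),

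$$\mathbb E\Delta_{\beta_j}(\pi_{W_j})\le\Delta_{\beta_j}(\pi)-\Delta_{\beta_j/(1+\delta)}(\pi).$$

The two parameters on the right differ by at most $\beta_j\delta\le\Lambda/(2J)$. This is half of $\beta_{j-1}-\beta_j$. Convexity, monotonicity, and nonnegativity of $\Delta$ therefore give

$$\mathbb E\Delta_{\beta_j}(\pi_{W_j})\le\tfrac12\big[\Delta_{\beta_{j-1}}(\pi)-\Delta_{\beta_j}(\pi)\big]\le\tfrac12\Delta_{\beta_{j-1}}(\pi).$$

For $W=(W_1,\dots,W_J)$, iteration yields $\mathbb E\Delta_{2\Lambda}(\mu_W)\le3\Lambda B2^{-J}$. This is at most $1/32$, since $96\Lambda B\le n\le2^J$. Apply Lemma A.4(iii) to each posterior and average. □

**Proof of Theorem 1(a).** Take $\Gamma=G$ in Lemma A.6, and choose the best action given $W$. For every belief, this produces a rule with expected regret at most $3\Phi(\lambda_n)$.

Randomized rules form a compact convex set, and regret at each $\theta$ is linear in the rule. By the minimax theorem, each finite subset of $\Theta$ admits one rule meeting the bound at all its points. The finite intersection property then gives one rule meeting it throughout $\Theta$. □

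## Appendix B. Proof of Theorem 2

Call a belief *$\sigma$-subgaussian* if

$$\mathbb E_\mu e^{\langle u,\theta-\theta_\mu\rangle}\le e^{\sigma^2\|u\|^2/2}\quad\text{for all }u.$$

**Lemma B.1.** *In the binary-outcome model, every $\lambda$-quiet belief is $1/(2\sqrt\lambda)$-subgaussian. Every $\sigma$-subgaussian belief is $\eta/(4\sigma^2)$-quiet.*

**Proof.** Apply the Gibbs formula and optimize over $u$. This shows that $\mu$ is $\sigma$-subgaussian exactly when

$$\|\theta_\nu-\theta_\mu\|^2\le2\sigma^2D(\nu\|\mu)\quad\text{for all }\nu\text{ on its support}.$$

Pinsker's inequality and the chi-square bound give

$$2\|\theta-\theta'\|^2\le D(P_\theta\|P_{\theta'})\le\frac2\eta\|\theta-\theta'\|^2.$$

Both claims follow. □

We use Talagrand's comparison theorem (Talagrand 2021, Section 2.10). There is a universal $C_0$ with the following property. If a centered random vector $X$ in a Euclidean space satisfies $\mathbb Ee^{\langle u,X\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, then every finite set $T$ satisfies

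$$\mathbb E\max_{u\in T}\langle u,X\rangle\le C_0\sigma\,\mathbb E\max_{u\in T}\langle u,Z\rangle.$$

The following version with offsets is due to van Handel (2025), using a tensorization idea of Liu (2025). We include the argument for completeness.

**Lemma B.2.** *If $X$ is as above and bounded, and $f(z)=\max_{a\in\mathcal A}\{\gamma_a+\langle u_a,z\rangle\}$, then $\mathbb Ef(X)\le\mathbb Ef(C_0\sigma Z)$.*

**Proof.** Take independent copies $X_1,\dots,X_N$. Their concatenation satisfies the same subgaussian bound. Group the sequences $(a_1,\dots,a_N)$ by how often each action occurs. There are at most $(N+1)^{|\mathcal A|}$ groups, and $\sum_i\gamma_{a_i}$ is constant within each.

By Talagrand's theorem, the maximum of $\sum_i[\gamma_{a_i}+\langle u_{a_i},X_i\rangle]$ within a group has expectation at most $N\mathbb Ef(C_0\sigma Z)$. Each such maximum has bounded differences in the $X_i$, with a bound independent of $N$. By the bounded differences inequality, maximizing over groups adds only $O(\sqrt{N\log N})$ to the expectation.

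The overall maximum is $\sum_if(X_i)$. Divide by $N$ and let $N\to\infty$. □

**Proof of Theorem 2.** Let $\mu$ be $\lambda$-quiet, and take $c=\theta_\mu$. For any weights,

$$V(\theta)-V(c)\le\max_a\big[b_a-m_a+\langle u_a,\theta-c\rangle\big].$$

Take expectations and apply Lemmas B.1 and B.2. Minimizing over the weights proves the upper bound on $\Phi$.

For the lower bound, fix $c\in\Theta$ and $\sigma>0$. Consider all randomized selections $A\in\mathcal A$ based on $Z$, and put

$$p_a=\mathbb P(A=a),\qquad z_a=\mathbb E[Z\mathbf 1\{A=a\}].$$

The attainable arrays $(p,z)$ form a compact convex set. Indeed, they are a continuous linear image of the weak-* compact set of selection probabilities. Adding variables $y_a\in p_a(\Theta-c)$ preserves compactness and convexity. Over this enlarged set,

$$\mathbb E\max_a[b_a-m_a+\sigma\langle u_a,Z\rangle]=\max_{p,z,y}\sum_a\big[\langle g_a,y_a\rangle-p_am_a+\langle u_a,\sigma z_a-y_a\rangle\big].$$

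The objective is affine in $u$ and in $(p,z,y)$. The minimax theorem therefore allows us to exchange the maximum with the infimum over $u$. That infimum is $-\infty$ unless $y_a=\sigma z_a$ for every $a$. This constraint is feasible, as a selection independent of $Z$ shows.

Take a maximizing array. For $p_a>0$, set

$$\theta_a=c+y_a/p_a=c+\sigma\,\mathbb E[Z\mid A=a]\in\Theta.$$

Let $\mu$ be the law of $\theta_A$. It has mean $c$ and is $\sigma$-subgaussian by Jensen's inequality. The value of the minimax problem is

$$\sum_ap_av_a(\theta_a)-V(c)\le G(\mu)\le\Phi\big(\eta/(4\sigma^2)\big).$$

Taking the supremum over $c$ proves the lower bound. The statements about $R_n$ follow from Theorem 1. □

## Appendix C. Proofs of the Remaining Results

**Proof of Corollary 1.** The means of beliefs lie in $\Theta$. Thus a belief that is $2\kappa n$-quiet for source 2 is $2n$-quiet for source 1. Theorem 1 gives

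$$R_N^{(2)}\le3\Phi^{(2)}(2\kappa n)\le3\Phi^{(1)}(2n)\le3\varepsilon L(n,\varepsilon).\qquad\square$$

**Proof of Corollary 2.** By the triangle inequality, $\Gamma(\mu)=\mathbb E_\mu\|\theta-\theta_\mu\|_{\mathcal A}$ is a spread. For each belief, Lemma A.6 supplies an estimator with expected error at most $3\Phi_\Gamma(\lambda_N)$. Averaging out its randomization cannot increase that error.

Estimators with values in $\Theta$ form a compact convex set, and risk is continuous and convex in the estimator. The minimax argument for Theorem 1(a) therefore gives $E_N\le3\Phi_\Gamma(\lambda_N)$.

Let $c$ be the center of symmetry, and let $\mu$ be $\lambda_N$-quiet. With an independent fair sign $\xi$, let $\mu'$ be the law of $c+\xi(\theta-\theta_\mu)/2$. Symmetry and convexity put its support in $\Theta$.

By Lemma B.1, $\mu'$ is $1/(4\sqrt{\lambda_N})$-subgaussian. It is therefore $4\eta\lambda_N$-quiet, and hence $2n$-quiet. Since all actions tie at $c$, we have $V(c+z)-V(c)=\max_a\langle g_a,z\rangle$. Averaging over $\xi$ gives $G(\mu')=\Gamma(\mu)/4$. Hence $E_N\le12\Phi(2n)$, and Theorem 1(b) applies. □

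**Proof of Proposition 1.** Here $\eta=1/4$, and every cell has weight $1/(k(K+1))$.

*Part (i).* Treating the highest-ranked segments is optimal in every scenario, so $G$ vanishes.

*Upper bounds.* Let $\mu$ be $\lambda$-quiet, and put $e_t=h_t-\mathbb E_\mu h_t$. If $a(\theta)$ is optimal at $\theta$, then

$$G(\mu)\le\mathbb E\big[v_{a(\theta)}(\theta)-v_{a(\theta)}(\theta_\mu)\big].\tag{C.1}$$

For a set $T$ of segments and $t\ge1$, we can write $k^{-1}\sum_{x\in T}h_t(x)=\langle u,\theta\rangle$ with $\|u\|^2=2(K+1)|T|/k$.

In part (ii), we may choose $a(\theta)$ to treat an upper interval of the ordering. By (C.1) and Lemmas B.1 and B.2, $G(\mu)$ is at most $C_0/(2\sqrt\lambda)$ times the expected maximum of a Gaussian random walk with final variance 4. Doob's inequality bounds that expectation by 4.

In part (iii), (C.1) is at most $\sum_{t=1}^K\mathbb E\,k^{-1}\sum_x|e_t(x)|$. Put $M=\lceil\lambda^{1/3}\rceil$. If $k>M$, divide the ordering for treatment $t$ into $M$ consecutive blocks of size at most $2k/M$. Otherwise, use singleton blocks.

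Along this ordering, $e_t$ has total variation at most 2. Replacing it by its block averages therefore changes its mean absolute value by at most $4/M$. By Lemma B.1, the normalized sum over a block $T$ has variance at most $(K+1)|T|/(2k\lambda)$. The Cauchy–Schwarz inequality now gives

$$G(\mu)\le K\left(\frac4M+\sqrt{\frac{(K+1)M}{2\lambda}}\right)\le C(K)\lambda^{-1/3}.$$

*Lower bounds.* Suppose that $\theta=c+\sum_j\xi_jz_j$, with independent fair signs and orthogonal vectors $z_j$. This belief is $(\max_j\|z_j\|)$-subgaussian. By Lemma B.1, it is $\lambda$-quiet if every $\|z_j\|^2\le1/(16\lambda)$. In all the constructions below, set $\theta(x,0)=1/4$.

For part (ii), take $\theta(x,1)=1/2+s\xi$ with one common sign and $s=1/(4\sqrt\lambda)$. The perturbation has squared norm $s^2/2$, and $G=s/2$.

Without the ranking restriction, use a separate sign for each segment and $s=\frac14\min\{1,\sqrt{k/\lambda}\}$. Each perturbation has squared norm $s^2/(2k)$, and again $G=s/2$.

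For part (iv), use $M=\lceil\lambda^{1/3}\rceil$ consecutive blocks of size at most $2k/M$. On block $j$, set

$$\theta(x,2)=\frac12+\frac j{8M},\qquad\theta(x,1)=\theta(x,2)+\frac{\xi_j}{16M}.$$

Both effects are nondecreasing, and all entries lie in $[1/4,3/4]$. Each perturbation has squared norm at most $1/(256M^3)$, so the belief is $\lambda$-quiet. Its value of perfect information is $1/(32M)$.

With one treatment, keep $\theta(x,1)$ and charge the cost $1/4+j/(8M)$ on block $j$. The same norm bound and the same value of information hold. □

## Endnotes

¹ Rank preservation is convex when the ordering is given. Requiring two unknown tables to share an unknown ordering is not convex, and our theorems do not cover it.

² For a fixed design with a finite outcome set $\mathcal Y$, probabilities near zero can be handled by smoothing. Replace each outcome by a uniform draw with probability $n^{-3}$. This changes $R_n$ by at most $n^{-2}$, and Theorem 1 applies to the smoothed records with $B=\max\{1,\log(|\mathcal Y|n^3)\}$.
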